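# The Minimax Excess Risk of Kalman Smoothing with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Koehler, Moitra and Yau showed how to estimate the trajectory of a linear dynamical system when an adversary controls a random $\eta$ fraction of the measurements. Their excess risk over an oracle Kalman smoother is of order $\eta\log(1/\eta)(m+d\lambda^2\log\log T)$. Here $d$ and $m$ are the state and measurement dimensions, $T$ is the horizon, and $\lambda$ is the ratio of process noise to observation noise.

Under the same assumptions, we determine the optimal dependence on all of these parameters for long trajectories. Both $T$ and $m$ drop out. For large $\lambda$ the risk grows like $\log^2\lambda$ rather than $\lambda^2$, and for small $\lambda$ it falls to $\eta^2$ in every dimension. For the Gaussian random walk our upper and lower bounds agree up to an absolute constant, for all $\eta\le0.49$, $d$ and $\lambda$. The optimal rate is attained in polynomial time when $\lambda\ge\min(\eta,1/d)$. For the remaining $\lambda$, a polynomial-time algorithm achieves $\eta^2\log(1/\eta)+\eta\sqrt{\lambda d}$.

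## 1 Introduction

### 1.1 Background

We study state estimation in the following standard model.

1. The matrices $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{m\times d}$ and the scales $R,\sigma,\tau>0$ are known. The initial state is $x_0^*\sim\mathcal N(0,R^2I)$.
2. Up to time $T-1$, the states and measurements obey
$$x_i^*=Ax_{i-1}^*+w_i^*,\qquad y_i^*=Bx_i^*+v_i^*,$$
with independent noise $w_i^*\sim\mathcal N(0,\sigma^2I)$ and $v_i^*\sim\mathcal N(0,\tau^2I)$.

The Kalman smoother computes the posterior mean of the trajectory. It is linear in the measurements, so one outlier can move it arbitrarily far. Schick and Mitter [SM94] analyzed a robust filter for a vanishing fraction of outliers with a known law. Chen, Koehler, Moitra and Yau [CKMY22] handled a constant fraction of arbitrary outliers.

The guarantee of [CKMY22] is weak at both ends of the range of $\lambda=\sigma/\tau$. It deteriorates quadratically as the sensor becomes more precise. When the state hardly moves, it is proportional to the dimension, although the problem then resembles robust mean estimation, where dimension-free error is possible. *What is the true cost of the corruptions?*

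### 1.2 Our Results

**The Corruption Model.** We use the model of [CKMY22]. Fix $0<\eta<1/2$. Independently of each other and of the system, the times are *clean* ($a_i^*=1$) with probability $1-\eta$. Let $S$ be the set of clean times. The learner receives $y_i=y_i^*$ for $i\in S$. The other $y_i$ are chosen by an adversary who sees the entire realization. The learner does not know $S$.

**The Objective.** A trajectory $x$ has loss
$$L(x)=\frac1T\Big(\sum_{i\in S}\frac{|Bx_i-y_i|^2}{\tau^2}+\sum_{i\ge1}\frac{|x_i-Ax_{i-1}|^2}{\sigma^2}+\frac{|x_0|^2}{R^2}\Big),$$
where $|\cdot|$ is the Euclidean norm. The minimum $\mathsf{OPT}$ is attained by the oracle smoother $x^S$, which knows $S$. The *excess risk* is $\mathcal E(x)=L(x)-\mathsf{OPT}$. For $\eta\le0.49$ and a uniformly stable, completely observable system, the main theorem of [CKMY22] achieves, in polynomial time and with high probability,
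$$\mathcal E(\hat x)\le C\,\eta\log(1/\eta)\,(m+d\lambda^2\log\log T)+o(1).\tag{1}$$
The factor $C$ is polynomial in $\log d$ and the system parameters.

**Main Results.** Define
$$\mathcal R=\begin{cases}\eta\,\dfrac{\log(\lambda/\eta)}{\log(1/\eta)}\,\big(d+\log(\lambda/\eta)\big),&\lambda\ge1,\\[3mm]\eta\lambda\big(d+\log(1/\eta)\big)+\eta^2\log\big(2+\lambda d/\eta^2\big),&\lambda<1.\end{cases}$$

**Theorem 1.1.** *Let $0<\eta<1/2$, and let the system satisfy Assumptions 2.1 and 2.2. There is an estimator such that, against every adversary and with probability at least $1-\delta$,*
$$\mathcal E(\hat x)\le C\,\mathcal R+\Gamma\,\mathrm{polylog}(2/\delta)/\sqrt T.$$
*It also satisfies $\mathbb E\,\mathcal E(\hat x)\le C\mathcal R+\Gamma/\sqrt T$. If $\lambda\ge\min(\eta,1/d)$, it runs in polynomial time. Otherwise, a polynomial-time estimator satisfies the same bounds with $\mathcal R$ replaced by $\eta^2\log(1/\eta)+\eta\sqrt{\lambda d}$.*

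Here $C$ is polynomial in the system parameters $s,1/\kappa,\rho,\|B\|$, in $1/(1-2\eta)$, and in $\log 2d$. The dependence on $\log 2d$ is absent if $A=B=I$, or if $\eta$ is below a threshold independent of $d$. The factor $\Gamma$ is polynomial in $C,d,\lambda,1/\lambda,R/\tau,1/\eta$, and we have not optimized it.

**Theorem 1.2.** *There is an absolute constant $K$ such that, for $A=B=I_d$ and all $0<\eta<1/2$, $d$, $R$, $\sigma$, $\tau$,*
$$\liminf_{T\to\infty}\ \inf_{\hat x}\ \sup_{\text{adversary}}\mathbb E\,\mathcal E(\hat x)\ge\mathcal R/K.$$

Theorem 1.1 improves (1) in three ways.

- **Precise sensors.** For $\lambda\ge1$ we have $\mathcal R=O(\eta\log(1/\eta)\,d\log^2(2\lambda))$. Appendix B of [CKMY22] argues that the risk must diverge as $\tau\to0$. It does, but exponentially more slowly than (1).
- **Slow dynamics.** For $\lambda\le\eta^2/d$ the rate is $\eta^2$, or $\eta^2\log(1/\eta)$ in polynomial time. The bound (1) gives $\eta\log(1/\eta)\,m$.
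- **Horizon and measurement dimension.** Neither $T$ nor $m$ appears in the leading term.

For all $\lambda<1$ both of our rates are $O(\eta\log(1/\eta)d)$, and observability forces $d\le sm$. So, up to the factor $C$, even the polynomial-time rate is never worse than that of (1). We leave open the best polynomial-time rate when $\lambda<\min(\eta,1/d)$, and we do not treat online prediction.

### 1.3 Further Related Work

**Robust Statistics.** The closest static result is due to Chen, Ding, Majid and McKelvie [CDMM26], who recover the *empirical* mean of $n$ Gaussian samples after corruption. Their squared error is $\eta^2\log(1/\eta)+\eta d/n$ without a time constraint, and $\eta^2\log(1/\eta)+\eta\sqrt{d/n}$ in polynomial time. They give low-degree evidence that this gap is inherent. With $n=1/\lambda$ these are static counterparts of our bounds for small $\lambda$. This suggests that our term $\eta\sqrt{\lambda d}$ reflects a computational barrier, but we prove no hardness result.

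**Sources of Our Tools.** From [CKMY22] we take the subsampling constraint, the averaging argument in Fact 3.1, and the plan of cleaning the data with a confidence band before applying a Kalman estimator. Second-moment constraints in sum-of-squares programs come from [HL18, KSS18]. Spectral reweighting goes back to [DKK+16, LRV16], and alternating it with recentering appears in [CDG19]. Section 6.3 combines directional truncation [LM21] with PAC-Bayesian smoothing [CG17, MZ25]. Lemma A.4 adapts the classical two-point argument for contamination [Hub64, CGR16].

**Other Robust Filters.** Many filters clip or downweight large innovations; see [Ruc10, DM+24]. Their guarantees concern single updates or bounded influence, and do not give excess risk rates over a trajectory.

**Roadmap.** Section 2 outlines the argument and Section 3 collects preliminaries. Section 4 constructs a confidence band. Sections 5 and 6 prove Theorem 1.1 for $\lambda\ge\eta$ and $\lambda<\eta$ respectively. Appendix A proves Theorem 1.2, and Appendix B contains one deferred proof.

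## 2 Technical Overview

### 2.1 Control Theory Basics

Our two assumptions are those of [CKMY22]. The first says that $s$ consecutive noiseless measurements determine the state. The second rules out growth but allows eigenvalues on the unit circle.

**Assumption 2.1 (Complete observability).** For some $s\in\mathbb N$ and $0<\kappa\le1$, we have $\sum_{j<s}(BA^j)^\top BA^j\succeq\kappa sI$.

**Assumption 2.2 (Uniform stability).** For some $\rho\ge1$, we have $\|A^j\|\le\rho$ for all $j\ge0$.

### 2.2 Our Techniques

Each of our estimators edits the measurements and then runs the ordinary Kalman smoother.

**Fitting an Outlier Is Cheap.** Let $\lambda$ be large, and consider a measurement at distance about $\sigma$ from our prediction. Ignoring it costs $\lambda^2$ if it is clean. Fitting it costs only $O(1)$ if it is corrupted, because the trajectory can make a one-step detour. So we should accept every measurement that has probability at least about $\lambda^{-2}$ of being clean.

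At that confidence level we must allow for runs of $k\approx\log\lambda/\log(1/\eta)$ corruptions. During such a run the state can travel a squared distance $\sigma^2k(d+\log\lambda)$. This explains the two logarithms in $\mathcal R$.

**A Band Whose Width Is Independent of $T$.** To locate $x_i^*$, we approach time $i$ through windows whose lengths halve. A semidefinite program halves the error bound in each window. Distant windows are long, so their failure probabilities are summable and no union bound over the horizon is needed.

**Slow Dynamics Reduce to Mean Estimation.** For small $\lambda$, the effect of an edit on the smoother is controlled by one vector-valued average per block of about $1/\lambda$ steps. We estimate each average robustly, after centering the data at a reference trajectory. Smoothing then gives a better reference, and this alternation is a contraction.

## 3 Preliminaries

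### 3.1 Generative Model

Rescaling leaves $L$ unchanged, so we assume $\tau=1$ and $\sigma=\lambda$. If $m>d$, we project the measurements onto a $d$-dimensional space containing the range of $B$. This preserves $\mathcal E$, so we assume $m\le d$. Put
$$b=\max(1,\|B\|),\quad\lambda_+=\max(\lambda,1),\quad\lambda_-=\min(\lambda,1),\quad\ell=\log(\lambda_+/\eta),\quad k=\ell/\log(1/\eta).$$
The letter $K$ denotes absolute constants, and $C,\Gamma$ denote quantities bounded as described after Theorem 1.1. Unsubscripted constants may change between occurrences.

For a nonnegative random variable $\Phi$, we write
$$\Phi\prec\mu\quad\text{if}\quad\|\Phi\|_{L^p}\le C\mu T+\Gamma p^K\sqrt T\ \text{ for all }p\ge2.$$
By Markov's inequality with $p=2+\log(1/\delta)$, the statement $T\mathcal E(\hat x)\prec\mathcal R$ gives both bounds in Theorem 1.1.

For a set $U$ of times, define the positive definite matrix $Q_U$ by
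$$\|x\|_{Q_U}^2=x^\top Q_Ux=\frac{|x_0|^2}{R^2}+\frac1{\lambda^2}\sum_{i\ge1}|x_i-Ax_{i-1}|^2+\sum_{i\in U}|Bx_i|^2.$$
Then $Q_U^{-1}$ is the posterior covariance of $x^*$ given $(y_i^*)_{i\in U}$. Since $L$ is quadratic,
$$T\mathcal E(x)=\|x-x^S\|_{Q_S}^2.$$
We write $Q$ when $U$ contains all times, and set $\mathbf B=\mathrm{diag}(B,\dots,B)$. The ordinary smoother is $\mathcal K=Q^{-1}\mathbf B^\top$.

**Fact 3.1.** *If $s$ divides $t$, then $|A^tu|^2\le\frac{\rho^2}{\kappa t}\sum_{j<t}|BA^ju|^2$ for all $u$.*

*Proof.* The sum is at least $\kappa s\sum_{j<t/s}|A^{js}u|^2$, and $|A^tu|\le\rho|A^{js}u|$ for each such $j$. ∎

### 3.2 Sum-of-Squares Basics

A degree-4 *pseudoexpectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most 4 with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le2$. In particular, it obeys the Cauchy–Schwarz inequality.

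All our constraints have degree at most 2. The functional satisfies $F=0$ if $\tilde{\mathbb E}[FP]=0$ whenever $\deg P\le2$. It satisfies a matrix constraint $F\succeq0$ if $\tilde{\mathbb E}[P^\top FP]\ge0$ for every vector $P$ of affine functions. Finding such a functional is a semidefinite program of polynomial size. Our programs have explicitly bounded solutions, and as in [CKMY22] we ignore the numerical error in solving them.

### 3.3 Concentration Inequalities

**Lemma 3.2** (standard; see [Ver18, Tro12]).

(a) *If $\gamma\sim\mathcal N(0,\Sigma)$, then $\Pr[|\gamma|>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2u\|\Sigma\|}]\le e^{-u}$.*

(b) *If $Y_1,\dots,Y_t$ are independent centered symmetric $d\times d$ matrices of norm at most 1, then $\Pr[\sum Y_j\not\preceq uI]\le de^{-u^2/8t}$.*

(c) *If $Y_1,\dots,Y_t$ are independent real variables and $p\ge2$, then $\|\sum(Y_j-\mathbb EY_j)\|_{L^p}\le2\sqrt{pt}\max_j\|Y_j\|_{L^p}$.*

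Part (c) follows from symmetrization and Khintchine's inequality. We often use it in this form: a sum $\Phi$ of at most $T$ independent nonnegative variables with $L^p$ norms at most $\Gamma p^K$ satisfies $\Phi\prec\mathbb E\Phi/T$.

The next lemma is proved in Appendix B.

**Lemma 3.3.** *Let $V$ have $n$ independent columns $G_jv_j$, where $\|G_j\|\le1$ and $v_j\sim\mathcal N(0,I_m)$ with $m\le d$. Let $V_U$ be the submatrix with columns in $U$.*

(a) *For a fixed subspace $W\subseteq\mathbb R^n$, $\Pr[\|V|_W\|^2>26(d+\dim W+u)]\le e^{-u}$.*

(b) *$N=\frac1n\|VV^\top-\mathbb EVV^\top\|$ satisfies $\mathbb EN^2\le K(d/n+d^2/n^2)$.*

(c) *$N'=\frac1n\max_U\big(\|V_U\|^2-64|U|\log(1/\eta)\big)\ge0$ satisfies $\mathbb EN'^2\le K(\eta+d/n)^2$.*

## 4 Confidence Band Recovery

**Theorem 4.1.** *There is a radius $r\ge1$ with*
$$r^2\le C\big(1+(\lambda+\lambda^2k)(d+\ell)\big)$$
*and a polynomial-time algorithm that outputs $\tilde x_i$ for every $i\ge2R^2/\lambda^2$, with the following property. The overshoots $f_i=|\tilde x_i-x_i^*|\,\mathbf 1\{|\tilde x_i-x_i^*|>r\}$ satisfy*
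$$\sum_if_i^4\prec e^{-2\ell}r^4.$$

### 4.1 Sum-of-Squares Relaxation

Set $\varepsilon=\kappa(1-2\eta)/(160\rho^2)$. Let $t_0$ be the least multiple of $s$ that is at least $C_1k+1/\lambda$, and let $r^2=C_2(1+\lambda^2t_0(d+\ell))$. The constants $C_1,C_2$ are chosen in Lemma 4.2.

Fix a time $i\ge2R^2/\lambda^2$. For each *level* $q\ge0$, put
$$t_q=2^qt_0,\qquad r_q=2^qr,\qquad i_q=i-(2^q-1)t_0.$$
Let $\bar q$ be the largest level with $i_{\bar q}\ge0$. Then $i_{\bar q}<t_{\bar q}$ and $i<2t_{\bar q}$, so $R^2\le\lambda^2t_{\bar q}$.

We compute estimates $x^{(q)}$ of $x^*_{i_q}$, starting from $x^{(\bar q)}=0$. At a level $q<\bar q$, write $t=t_q$ and $i'=i_{q+1}$. For $0\le j<t$, let
$$X_j=BA^j,\qquad y_j'=y_{i'+j}-X_jx^{(q+1)},\qquad O=\tfrac1t\textstyle\sum_jX_j^\top X_j.$$

**Program 1.** Find a degree-4 pseudoexpectation over $u,g_j\in\mathbb R^d$ and $a_j\in\mathbb R$ that satisfies:

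1. $a_j^2=a_j$ and $a_j\big(X_j^\top(y_j'-X_ju)-g_j\big)=0$ for all $j$;
2. $\frac1t\sum_j(1-a_j)X_j^\top X_j\preceq\eta O+\varepsilon I$;
3. $\frac1t\sum_jg_jg_j^\top\preceq\varepsilon^2r_q^2I$;
4. $|u|^2\le4r_q^2$.

Let $\hat u=\tilde{\mathbb E}u$ if the program is feasible, and $\hat u=0$ otherwise. In both cases $|\hat u|\le2r_q$. Set $x^{(q)}=A^t(x^{(q+1)}+\hat u)$, and finally output $\tilde x_i=x^{(0)}$.

### 4.2 Feasibility of the Ground Truth

Define
$$\omega_j=x^*_{i'+j}-A^jx^*_{i'},\qquad g_j^*=X_j^\top(B\omega_j+v^*_{i'+j}).$$
Call a level $q<\bar q$ *good* if $(a^*_{i'+j})_j$ satisfies Constraint 2, $(g_j^*)_j$ satisfies Constraint 3, and $|\omega_t|\le r_q/2$. Call level $\bar q$ good if $|x^*_{i_{\bar q}}|\le r_{\bar q}$. These events do not depend on the adversary.

**Lemma 4.2.** *For suitable $C_1,C_2$, level $q$ is bad with probability at most $4\exp(-4\cdot2^q\ell)$.*

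*Proof.* Let $u_q=4\cdot2^q\ell$, $\varepsilon'=\varepsilon/(\rho b)^2$ and $\eta_0=(\varepsilon'/e)^2$.

Constraint 2 can fail only if the window contains more than $\varepsilon't$ corruptions. For $\eta\le\eta_0$, this has probability at most $(e\eta/\varepsilon')^{\varepsilon't}\le\eta^{\varepsilon't/2}$. For $\eta>\eta_0$, Lemma 3.2(b) bounds the failure probability by $de^{-\varepsilon'^2t/8}$, and $k\ge\ell/\log(1/\eta_0)$. Since $t\ge2^qC_1k$, both bounds are at most $e^{-u_q}$ for large $C_1$.

Each $\omega_j$ with $j\le t$ has covariance at most $\rho^2\lambda^2tI$. So the stacked vector $t^{-1/2}(\omega_j)_{j<t}$ has a covariance with trace at most $\rho^2\lambda^2td$ and norm at most $\rho^2\lambda^2t$. Apply Lemma 3.2(a) to this vector and to $\omega_t$. Apply Lemma 3.3(a) to the columns $X_j^\top v^*_{i'+j}/(\rho b)$. With probability at least $1-3e^{-u_q}$,
$$\Big\|\frac1t\sum_jg_j^*g_j^{*\top}\Big\|+|\omega_t|^2\le C\Big(1+\frac{d+u_q}t+\lambda^2t(d+u_q)\Big)\le C4^q\big(1+\lambda^2t_0(d+\ell)\big),$$
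where we used $1/t\le\lambda^2t$. This is at most $\varepsilon^2r_q^2$ for large $C_2$.

Finally, $x^*_{i_{\bar q}}$ has covariance at most $2\rho^2\lambda^2t_{\bar q}I$, so Lemma 3.2(a) also handles level $\bar q$. ∎

This use of Lemma 3.2(b) is the only source of $\log 2d$ in $C$. It is not needed for $\eta\le\eta_0$, and for $A=B=I$ its scalar version suffices.

### 4.3 Decay of the Error

**Lemma 4.3.** *If level $q<\bar q$ is good and $|x^{(q+1)}-x^*_{i_{q+1}}|\le r_{q+1}$, then $|x^{(q)}-x^*_{i_q}|\le r_q$.*

*Proof.* Let $u^*=x^*_{i'}-x^{(q+1)}$, and abbreviate $a^*_{i'+j}$ to $a_j^*$. The point $(u^*,g^*,a^*)$ satisfies all the constraints, so the program is feasible. The difference $\Delta=u-u^*$ satisfies $\tilde{\mathbb E}|\Delta|^2\le16r_q^2$.

For clean $j$ we have $X_j^\top y_j'=X_j^\top X_ju^*+g_j^*$. Constraint 1, Cauchy–Schwarz, and Constraint 3 for both $g$ and $g^*$ give
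$$\frac1t\sum_j\tilde{\mathbb E}\big[a_j^*a_j|X_j\Delta|^2\big]=\frac1t\sum_j\tilde{\mathbb E}\big[a_j^*a_j\langle\Delta,g_j^*-g_j\rangle\big]\le2\varepsilon r_q\big(\tilde{\mathbb E}|\Delta|^2\big)^{1/2}\le8\varepsilon r_q^2.$$
Modulo $a_j^2=a_j$, we have the identity
$$a_j^*a_j=1-(1-a_j)-(1-a_j^*)+(1-a_j^*)(1-a_j)^2.$$
By Constraint 2 for both $a$ and $a^*$, the left side of the previous inequality is therefore at least $(1-2\eta)\tilde{\mathbb E}[\Delta^\top O\Delta]-32\varepsilon r_q^2$. Cauchy–Schwarz and Fact 3.1 now yield
$$|A^t(\hat u-u^*)|^2\le\frac{\rho^2}\kappa\cdot\frac{40\varepsilon r_q^2}{1-2\eta}=\frac{r_q^2}4.$$
The lemma follows because $x^{(q)}-x^*_{i_q}=A^t(\hat u-u^*)-\omega_t$. ∎

*Proof of Theorem 4.1.* If every level is good, then $f_i=0$ by Lemma 4.3. Otherwise let $q$ be the largest bad level. Define $\Omega_{i,q}=x_i^*-A^{i-i_{q+1}}x^*_{i_{q+1}}$ for $q<\bar q$, and $\Omega_{i,\bar q}=x_i^*$.

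If $q<\bar q$, the error at level $q+1$ is at most $2r_q$. In either case, the corrections $\hat u$ made at levels at most $q$ have norms summing to at most $4r_q$. Hence
$$f_i^4\le\sum_qF_{i,q},\qquad F_{i,q}=(6\rho r_q+|\Omega_{i,q}|)^4\,\mathbf 1\{\text{level }q\text{ is bad for }i\},$$
where $F_{i,q}=0$ for $q>\bar q$. The covariance of $\Omega_{i,q}$ is at most $3\rho^2\lambda^2t_qI$. By Hölder's inequality and Lemma 4.2,
$$\|F_{i,q}\|_{L^p}\le Cp^2\,16^qr^4\exp(-2^{q+1}\ell/p)\qquad(p\ge1).$$
Taking $p=1$ and using $\ell\ge\log2$ gives $\sum_q\mathbb EF_{i,q}\le Ce^{-2\ell}r^4$.

The variable $F_{i,q}$ depends only on the randomness drawn at times in $(i-2t_q,i]$. For fixed $q$, these variables are therefore independent within each residue class of $i$ modulo $2t_q$. By Lemma 3.2(c), the $L^p$ norm of $\sum_{i,q}(F_{i,q}-\mathbb EF_{i,q})$ is at most
$$\Gamma p^{5/2}\sqrt T\sum_q32^qe^{-2^q/p}\le\Gamma p^K\sqrt T.\qquad∎$$

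## 5 Optimal Excess Risk When $\lambda\ge\eta$

**Theorem 5.1.** *If $\lambda\ge\eta$, a polynomial-time estimator satisfies $T\mathcal E(\hat x)\prec\eta\lambda_-k(d+\ell)$.*

The first two subsections hold for every $\lambda$. Let $n=s\lceil1/\lambda\rceil$. Let $T_0$ be the least integer that is at least $2R^2/\lambda^2+n$ and congruent to $T$ modulo $n$. Partition the possibly empty interval $[T_0,T)$ into *blocks* $J$ of length $n$. Within a block we relabel the times as $j=0,\dots,n-1$. The corrupted fraction $\eta_J$ of a block satisfies $\mathbb E\eta_J^2\le\eta^2+\eta\lambda$.

### 5.1 Sensitivity of the Kalman Smoother

Let $M=I+\lambda^2BB^\top$, and define $|y|_*=|M^{-1/2}y|$.

**Lemma 5.2.** *Let $\xi\in(\mathbb R^m)^T$.*

(a) *$\|\mathcal K\xi\|_Q\le|\xi|$.*

(b) *If $\xi$ vanishes on $S\cup\{0\}$, then $\|\mathcal K\xi\|_{Q_S}^2\le4\rho^2\sum_i|\xi_i|_*^2$.*

(c) *Let $\lambda\le1$. There are explicit matrices $G_0,\dots,G_{n-1}\in\mathbb R^{dn\times m}$ of norm at most 1 such that every $\xi$ vanishing before $T_0$ satisfies*
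$$\|\mathcal K\xi\|_Q^2\le C_0\,n\sum_J\Big|\frac1n\sum_{j\in J}G_j\xi_j\Big|^2.$$

*Proof.* (a) We have $\|\mathcal K\xi\|_Q^2=\xi^\top H\xi$ with $H=\mathbf BQ^{-1}\mathbf B^\top$. Since $Q\succeq\mathbf B^\top\mathbf B$, we have $H\preceq I$.

(b) The trajectory $\mathcal K\xi$ minimizes $\|x\|_{Q_\emptyset}^2+|\mathbf Bx-\xi|^2$. This objective dominates $\|x\|_{Q_S}^2$ because $\xi$ vanishes on $S$. Evaluate it at $x_i=\lambda^2B^\top M^{-1}\xi_i$. Since $x_0=0$, the value is at most
$$4\rho^2\sum_i\big(|x_i|^2/\lambda^2+|Bx_i-\xi_i|^2\big)=4\rho^2\sum_i|\xi_i|_*^2.$$

(c) Define
$$G_j^\top(u_0,\dots,u_{n-1})=\frac1{2\rho b}B\Big(A^ju_0+\frac1{\sqrt n}\sum_{l=1}^jA^{j-l}u_l\Big),$$
so that $\|G_j\|\le1$. Take any trajectory $x$, with steps $w_i=x_i-Ax_{i-1}$. For the block $J$ that starts at time $p$, put $u^J=(x_p,\sqrt nw_{p+1},\dots,\sqrt nw_{p+n-1})$. Then $Bx_{p+j}=2\rho b\,G_j^\top u^J$.

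For $j\le n$ we have $|x_{p-n+j}-A^jx_{p-n}|^2\le\rho^2n\sum_{p-n<i\le p}|w_i|^2$. So Fact 3.1, applied to $x_{p-n}$, gives
$$n|u^J|^2\le C\sum_{p-n\le i<p}|Bx_i|^2+Cn^2\sum_{p-n<i<p+n}|w_i|^2.$$
Since $n\le2s/\lambda$, summing over blocks gives $n\sum_J|u^J|^2\le C\|x\|_Q^2$. Therefore
$$\langle\xi,\mathbf Bx\rangle=2\rho b\sum_J\Big\langle\sum_{j\in J}G_j\xi_j,u^J\Big\rangle\le C\|x\|_Q\Big(\sum_J\frac1n\Big|\sum_{j\in J}G_j\xi_j\Big|^2\Big)^{1/2}.$$
For $x=\mathcal K\xi$ the left side equals $\|x\|_Q^2$, which proves the claim. ∎

### 5.2 Outer Argument

**Lemma 5.3.** *There are random variables $\Phi_1\prec\eta\lambda_-d$ and $\Phi_2\prec\lambda_-d$ with the following property. For every sequence $z$ vanishing before $T_0$, the edit $\xi_i=(z_i-y_i^*)\mathbf 1\{i\ge T_0\}$ satisfies*
$$T\mathcal E(\mathcal Kz)\le3\|\mathcal K\xi\|_{Q_S}^2+\Phi_1,\qquad|\mathbf B(\mathcal Kz-x^*)|^2\le3\|\mathcal K\xi\|_Q^2+\Phi_2.$$

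*Proof.* Let $\Phi_0=\sum_{i<\min(T_0,T)}|y_i^*|^2$, so that $\Phi_0\prec0$. By Lemma 5.2(a), the two inequalities hold with
$$\Phi_1=3\|\mathcal Ky^*-x^S\|_{Q_S}^2+3\Phi_0,\qquad\Phi_2=3|\mathbf B(\mathcal Ky^*-x^*)|^2+3\Phi_0.$$
The diagonal blocks of $H$ satisfy $\operatorname{tr}H_{ii}\le d$. For $i\ge T_0$, Lemma 5.2(c) improves this to $\operatorname{tr}H_{ii}\le C\lambda_-d$.

The vector $\mathbf B(\mathcal Ky^*-x^*)$ is centered Gaussian with covariance $H\preceq I$. So Lemma 3.2(a) gives the bound on $\Phi_2$.

Given $S$, the difference of posterior means $\mathcal Ky^*-x^S$ is centered Gaussian with covariance $Q_S^{-1}-Q^{-1}$. After multiplying the vector by $Q_S^{1/2}$, the covariance is at most $I$ and has trace
$$\operatorname{tr}\big((Q-Q_S)Q^{-1}\big)=\sum_i(1-a_i^*)\operatorname{tr}H_{ii}\prec\eta\lambda_-d.$$
Lemma 3.2(a), applied conditionally on $S$, gives the bound on $\Phi_1$. ∎

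### 5.3 Thresholding

*Proof of Theorem 5.1.* Let $\theta_v=\sqrt d+\sqrt{8\ell}$ and $\theta=\theta_v+br/\lambda_+$, so that $\theta^2\le Ck(d+\ell)$. Set $z_i=0$ for $i<T_0$. For $i\ge T_0$, set
$$z_i=\begin{cases}y_i,&|y_i-B\tilde x_i|_*\le\theta,\\B\tilde x_i,&\text{otherwise}.\end{cases}$$
The estimator is $\hat x=\mathcal Kz$.

Let $\varrho_i=y_i^*-B\tilde x_i$. Split the edit as $\xi=\xi'+\xi''$, where $\xi_i''=-\varrho_i\mathbf 1\{|\varrho_i|_*>\theta\}$ for $i\ge T_0$ and $\xi_i''=0$ before. Then $\xi'$ is supported on corrupted times $i\ge T_0$, and $|\xi_i'|_*\le2\theta$.

We first bound $\xi''$. Every vector $u$ satisfies $|Bu|_*\le b|u|/\lambda_+$. So $\xi_i''\ne0$ implies $|v_i^*|>\theta_v$ or $f_i\neq0$, and hence
$$|\xi_i''|^2\le(\theta_v+br)^2\Big(\frac{|v_i^*|^2}{\theta_v^2}\mathbf 1\{|v_i^*|>\theta_v\}+\frac{f_i^4}{r^4}\Big).$$
Here $\theta_v+br\le\lambda_+\theta$ and $\Pr[|v_i^*|>\theta_v]\le e^{-4\ell}$. By Lemma 5.2(a), Cauchy–Schwarz and Theorem 4.1,
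$$\|\mathcal K\xi''\|_Q^2\prec\lambda_+^2\theta^2e^{-2\ell}=\eta^2\theta^2\le\eta\lambda_-\theta^2.$$

We now bound $\xi'$. If $\lambda\ge1$, Lemma 5.2(b) gives $\|\mathcal K\xi'\|_{Q_S}^2\prec\eta\theta^2$. If $\eta\le\lambda<1$, then $|\xi_i'|\le C\theta$, and Lemma 5.2(c) gives
$$\|\mathcal K\xi'\|_Q^2\le C\theta^2n\sum_J\eta_J^2\prec\eta\lambda\theta^2.$$
Since $Q_S\preceq Q$, Lemma 5.3 completes the proof. ∎

## 6 Dimension-Free Excess Risk When $\lambda<\eta$

**Theorem 6.1.** *Let $\lambda<\eta$.*

(a) *A polynomial-time estimator satisfies $T\mathcal E(\hat x)\prec\eta^2\ell+\eta\sqrt{\lambda d}+\eta\lambda d$.*

(b) *Some estimator satisfies $T\mathcal E(\hat x)\prec\mathcal R$.*

Throughout this section $\ell=\log(1/\eta)$ and $\lambda\ell\le1$. Consequently $r^2\le C(1+\lambda d)$, $\mathbb E\eta_J^2\le2\eta^2$ and $\sum_if_i^4\prec\eta^2r^4$.

### 6.1 Alternating Cleaning and Smoothing

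Let $\mathcal B_i$ be the ball of radius $br$ around $B\tilde x_i$. A *reference* is a sequence $\bar y_i\in\mathcal B_i$, $i\ge T_0$. Its error $e_i=Bx_i^*-\bar y_i$ satisfies
$$|e_i|\le2br\ \text{ if }f_i=0,\qquad|e_i|\le2bf_i\ \text{ otherwise}.\tag{2}$$
Within a block, define
$$g_j=G_j(y_j-\bar y_j),\qquad\gamma_j=G_jv_j^*,\qquad g_j^*=G_j(y_j^*-\bar y_j)=\gamma_j+G_je_j.$$
A *cleaner* uses the measurements and the reference to output $(z_j)_{j\in J}$. We measure the errors of its output and of the reference by
$$\Delta_J=\frac1n\sum_{j\in J}G_j(z_j-y_j^*),\qquad\mathrm{err}_J=\frac1n\sum_{j\in J:\,f_j=0}|e_j|^2\le4b^2r^2.$$

**Lemma 6.2.** *Suppose a cleaner satisfies*
$$|\Delta_J|^2\le\alpha\,\mathrm{err}_J+Y_J\tag{3}$$
*for every block and every reference. Suppose that $\alpha\le1/(6C_0)$, that the $Y_J\ge0$ do not depend on the reference, and that $n\sum_JY_J\prec\mu$. Then $O(\log T)$ rounds of cleaning and smoothing produce $\hat x$ with $T\mathcal E(\hat x)\prec\mu+(\alpha+\eta)\lambda d$.*

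*Proof.* Start from $\bar y_i=B\tilde x_i$. In each round, clean every block and set $z_i=0$ for $i<T_0$. Let the next reference be the projection of $B(\mathcal Kz)_i$ onto $\mathcal B_i$.

Let $\mathcal D_q=n\sum_J|\Delta_J|^2$ in round $q$. If $f_i=0$, then $Bx_i^*\in\mathcal B_i$, so projection does not increase the distance to $Bx_i^*$. Lemmas 5.2(c) and 5.3 therefore give
$$\mathcal D_{q+1}\le\alpha(3C_0\mathcal D_q+\Phi_2)+n\sum_JY_J\le\tfrac12\mathcal D_q+\alpha\Phi_2+n\sum_JY_J.$$
Also $\mathcal D_0\le Cr^2T+n\sum_JY_J$. For $q=\lceil\log_2T\rceil$ we obtain
$$\mathcal D_q\le Cr^2+2\alpha\Phi_2+2n\sum_JY_J\prec\mu+\alpha\lambda d.$$
Output $\mathcal Kz$ from this round, and apply the same two lemmas once more. ∎

### 6.2 A Semidefinite Cleaner

Let $\Sigma=\frac1n\sum_jG_jG_j^\top$, so that $\|\Sigma\|\le1$. Let $\bar\theta=C_3(\eta\ell+\sqrt{\lambda d}+\lambda d)$.

**Program 2.** Over weights $a\in[0,1]^n$ and $\theta\ge0$,
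$$\text{minimize}\quad\frac1{\eta n}\sum_j(1-a_j)+\frac\theta{\bar\theta}\qquad\text{subject to}\quad\frac1n\sum_ja_jg_jg_j^\top\preceq\Sigma+\theta I.$$
Output $z_j=\bar y_j+a_j(y_j-\bar y_j)$.

*Proof of Theorem 6.1(a).* Let $N,N'$ be the quantities of Lemma 3.3 for the columns $\gamma_j$. Put
$$\bar e^2=\frac1n\sum_j|e_j|^2,\qquad\Xi=\frac{\eta_J}\eta+\frac{N+N'+\bar e+\bar e^2}{\bar\theta}.$$
The uncorrupted residuals satisfy
$$\theta^*:=\Big\|\frac1n\sum_jg_j^*g_j^{*\top}-\Sigma\Big\|\le N+2\sqrt{1+N}\,\bar e+\bar e^2\le2(N+\bar e+\bar e^2).$$
The pair $(a^*,\theta^*)$ is feasible, so the optimal value is at most $2\Xi$.

Let $c_j=1-a_j^*a_j$ and $\bar c=\frac1n\sum_jc_j$. Then $\bar c\le3\eta\Xi$. The vector $(c_j)$ is a convex combination of indicator vectors, so the definition of $N'$ gives
$$P:=\Big\|\frac1n\sum_jc_jg_j^*g_j^{*\top}\Big\|\le2(64\ell\bar c+N')+2\bar e^2.$$
Since $\eta\ell\le\bar\theta$, it follows that $\theta+\theta^*+P\le K\bar\theta\,\Xi$.

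Subtracting the clean terms from the constraint of Program 2 yields
$$\frac1n\sum_{j\notin S}a_jg_jg_j^\top\preceq\Sigma+\theta I-\frac1n\sum_j(1-c_j)g_j^*g_j^{*\top}\preceq(\theta+\theta^*+P)I.$$
We have $\Delta_J=\frac1n\sum_{j\notin S}a_jg_j-\frac1n\sum_jc_jg_j^*$. Applying Cauchy–Schwarz in each direction gives
$$|\Delta_J|\le\sqrt{\eta_J(\theta+\theta^*+P)}+\sqrt{\bar cP}\le K\sqrt{\eta\bar\theta}\;\Xi.$$

By (2) and $r\ge1$, we have $\bar e^2+\bar e^4\le Cr^2\mathrm{err}_J+\frac Cn\sum_jf_j^4$. So (3) holds with
$$\alpha=\frac{C\eta r^2}{\bar\theta},\qquad Y_J=\frac{K\bar\theta\eta_J^2}\eta+\frac{C\eta}{\bar\theta}\Big(N^2+N'^2+\frac1n\sum_jf_j^4\Big),$$
where $C$ does not depend on $C_3$. Since $\eta r^2\le C(\eta\ell+\lambda d)$, a large $C_3$ ensures $\alpha\le1/(6C_0)$.

Lemma 3.3 gives $\mathbb E[N^2+N'^2]\le K\bar\theta^2$. Higher moments are controlled by $N,N'\le1+\frac1n\sum_j|v_j^*|^2$. Moreover, $\eta^2r^4\le C\bar\theta^2$. Hence $n\sum_JY_J\prec\eta\bar\theta$. Finally, $r^2\lambda d\le C\bar\theta^2$, so $\alpha\lambda d\le C\eta\bar\theta$. Lemma 6.2 now gives $T\mathcal E(\hat x)\prec\eta\bar\theta$. ∎

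### 6.3 A Statistically Optimal Cleaner

*Proof of Theorem 6.1(b).* The rate in part (a) is at most $C\mathcal R$ if $\lambda d\ge1$ or $\eta\ge1/C_4$, where $C_4$ is a large constant. So assume $\lambda d<1$ and $\eta<1/C_4$. Then $r\le C$. Put
$$c^2=C_4\big(\log(2+\lambda d/\eta^2)+\lambda d/\eta\big),\qquad D=d+c^2.$$
For large $C_4$,
$$c\ge16br,\qquad\frac D{nc^2}\le2\eta,\qquad e^{-c^2/144}\le\frac{\eta^2}{\lambda d}.\tag{4}$$

*The cleaner.* Let $\psi$ be the projection of $\mathbb R$ onto $[-c,c]$, and let $\chi(x)=x-\psi(x)$. For $u\in\mathbb R^{dn}$, write $\mathbb E_u$ and $\Pr_u$ for integration over $\vartheta\sim\mathcal N(u,I/D)$. All suprema below are over $|u|\le1$. The cleaner chooses $z$ to minimize
$$\sup_u\Big|\frac1n\sum_j\Big(\langle G_j(z_j-\bar y_j),u\rangle-\mathbb E_u\psi(\langle g_j,\vartheta\rangle)\Big)\Big|.$$
Comparing with the candidate $z=y^*$, and using $|\psi|\le c$, gives
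$$|\Delta_J|\le4c\eta_J+2\sup_u\Big|\frac1n\sum_j\mathbb E_u\chi(\langle g_j^*,\vartheta\rangle)\Big|.\tag{5}$$
We control this through two quantities that do not involve the reference:
$$\Psi_J=\sup_u\Big|\frac1n\sum_j\mathbb E_u\chi(\langle\gamma_j,\vartheta\rangle)\Big|,\qquad P_J=\sup_u\frac1n\sum_j\Pr\nolimits_u\big[|\langle\gamma_j,\vartheta\rangle|>c/2\big].$$

*A uniform inequality.* Let $\varphi$ have at most linear growth. Put $\Lambda(\varsigma)=\log\mathbb Ee^{\varphi(\varsigma Z)}$, where $Z\sim\mathcal N(0,1)$, and put $\varsigma_j=|G_j^\top\vartheta|$. The random variable $\mathbb E_0\exp\sum_j(\varphi(\langle\gamma_j,\vartheta\rangle)-\Lambda(\varsigma_j))$ has mean one. The relative entropy of $\mathcal N(u,I/D)$ with respect to $\mathcal N(0,I/D)$ is at most $D/2$. By Markov's inequality and the Donsker–Varadhan formula, with probability at least $1-e^{-t}$,
$$\sum_j\mathbb E_u\varphi(\langle\gamma_j,\vartheta\rangle)\le\sum_j\mathbb E_u\Lambda(\varsigma_j)+D+t\qquad\text{for all }|u|\le1.\tag{6}$$
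Lemma 3.2(a) gives $\Pr_u[\varsigma_j>3]\le e^{-c^2/2}$ and $\mathbb E_u\varsigma_j^4\le K$.

*Bounding $\Psi_J$.* Take $\varphi=h\chi$ with $h=D/(18n\eta c)$. By (4), $h\le c/9$. Since $\chi$ is odd and $|\chi(x)|\le|x|$, we always have $\Lambda(\varsigma)\le h^2\varsigma^2/2$. For $\varsigma\le3$, the inequality $\cosh x\le1+x^2e^{|x|}/2$ gives
$$\Lambda(\varsigma)\le h^2\int_0^\infty x^2e^{hx}\,\frac{e^{-(c+x)^2/18}}{3\sqrt{2\pi}}\,dx\le5h^2e^{-c^2/18}.$$
Thus $\mathbb E_u\Lambda(\varsigma_j)\le Kh^2e^{-c^2/18}$. By (4) and $D\le2dc^2$, we have $he^{-c^2/18}\le\eta c$. Dividing (6) by $nh$ and using the symmetry $u\mapsto-u$, we obtain
$$\Pr[\Psi_J>K\eta c(1+t)]\le e^{-t}.$$

*Bounding $P_J$.* Take $\varphi(x)=h\mathbf 1\{|x|>c/2\}$ with $h=c^2/144$. Then $\Lambda\le h$ everywhere, and $\Lambda(\varsigma)\le2e^{h-c^2/72}$ for $\varsigma\le3$. Inequality (6) with $t=2\ell$ gives
$$\Pr[P_J>p_0]\le\eta^2,\qquad p_0=K\big(e^{-c^2/144}+\eta+\lambda\ell/c^2\big).$$

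*The effect of the reference.* For all real $x,x'$,
$$|\chi(x+x')-\chi(x)|\le|x'|\,\mathbf 1\{\max(|x|,|x'|)>c/2\}.$$
Apply this with $x=\langle\gamma_j,\vartheta\rangle$ and $x'=\langle G_je_j,\vartheta\rangle$. We always have $\mathbb E_ux'^2\le2|e_j|^2$. If $f_j=0$, then $|e_j|\le c/8$ by (2) and (4), so $\Pr_u[|x'|>c/2]\le2e^{-c^2}$. By Cauchy–Schwarz, the supremum in (5) is at most
$$\Psi_J+\sqrt{2\,\mathrm{err}_J\,(P_J+2e^{-c^2})}+\frac Cn\sum_jf_j.$$
Since $\mathrm{err}_J\le C$ and $P_J\le1$, inequality (3) holds with $\alpha=Kp_0$ and
$$Y_J=K(c^2\eta_J^2+\Psi_J^2)+C\,\mathbf 1\{P_J>p_0\}+\frac Cn\sum_jf_j^4.$$
For large $C_4$ we have $\alpha\le1/(6C_0)$. The bounds above give $n\sum_JY_J\prec\eta^2c^2$. By (4) and $\lambda d/c^2\le\eta$, we also have $\alpha\lambda d\le K(\eta^2+\eta\lambda d+\eta\lambda\ell)$. Lemma 6.2 gives $T\mathcal E(\hat x)\prec\mathcal R$. ∎

### 6.4 Putting Everything Together

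*Proof of Theorem 1.1.* For $\lambda\ge\eta$, the rate in Theorem 5.1 is at most $\mathcal R$. For $1/d\le\lambda<\eta$, the rate in Theorem 6.1(a) is at most $3\eta\lambda d\le3\mathcal R$. For $\lambda<\min(\eta,1/d)$, Theorem 6.1(b) gives the rate $\mathcal R$. In that case Theorem 6.1(a) gives the stated polynomial-time rate, because $\lambda d\le\sqrt{\lambda d}$. ∎

## Appendix A. Lower Bounds for the Random Walk

Let $A=B=I_d$ and $\tau=1$, and let $\mathcal M$ be the left side of the inequality in Theorem 1.2. Estimators and adversaries may be randomized. The symbol $\gtrsim$ hides absolute constants.

The problem separates over coordinates, so we regard $Q_U$ as a $T\times T$ matrix acting on each coordinate. It is positive definite with nonpositive off-diagonal entries, so $Q_U^{-1}$ is entrywise nonnegative.

For $p\le1/2$, let $\mathsf q(p)$ be the upper $p$-quantile of $\chi_d^2$. Comparing it with the median of $\chi_d^2$ and with the quantile of $\chi_1^2$ gives $\mathsf q(p)\gtrsim d+\log(1/p)$. The *$p$-tail* of $\mathcal N(0,\varsigma^2I)$ is the set $\{|\zeta|^2\ge\varsigma^2\mathsf q(p)\}$. Drawing from the $p$-tail means conditioning on this set.

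### A.1 Isolated Outliers

**Lemma A.1.** $\mathcal M\gtrsim\eta\lambda_-(d+\log(1/\eta))$.

*Proof.* For odd $i\le T-2$, let $\zeta_i=y_i-(x_{i-1}^*+x_{i+1}^*)/2$. At a clean time, $\zeta_i\sim\mathcal N(0,\varsigma^2I)$ with $\varsigma^2=1+\lambda^2/2$. At a corrupted time of this kind, the adversary draws $\zeta_i$ from the $\eta$-tail of that law. It changes nothing else. The pairs $(a_i^*,\zeta_i)$ are independent of each other and of the even-time states.

Let $\mathcal F$ be generated by $y$ and the even-time states. Given $\mathcal F$, the $a_i^*$ are independent. With probability at least $\eta$, the vector $\zeta_i$ lies in the tail. In that case $\Pr[a_i^*=0\mid\mathcal F]=1/(2-\eta)$, so $\operatorname{Var}(a_i^*\mid\mathcal F)\ge2/9$. Since $Q_S\succeq Q_\emptyset$, Bessel's inequality gives
$$T\,\mathbb E\mathcal E(\hat x)\ge\mathbb E\big\|x^S-\mathbb E[x^S\mid\mathcal F]\big\|_{Q_\emptyset}^2\ge\frac29\sum_i\mathbb E\Big[\mathbf 1\{\zeta_i\in\text{tail}\}\,\big\|\mathbb E[x^{S\cup i}-x^{S\setminus i}\mid\mathcal F]\big\|_{Q_\emptyset}^2\Big].$$
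Here both smoothers use the observed $y$.

The normal equations give $x^{S\cup i}-x^{S\setminus i}=g\otimes(y_i-x_i^{S\setminus i})$, where $g$ is column $i$ of $Q_{S\cup i}^{-1}$. Its conditional mean given $\zeta_i$ is $(\mathbb Eg)\otimes\zeta_i$ plus a constant. By Jensen's inequality and the symmetry of $\zeta_i$, the $i$th expectation above is at least $\eta\varsigma^2\mathsf q(\eta)\|\mathbb Eg\|_{Q_\emptyset}^2$.

It remains to show that $\mathbb Eg$ varies. Let $n=\lceil1/\lambda\rceil$ and $n\le i<T-16n$. The tent $h_j=(1-|j-i|/n)_+$ satisfies $\|h\|_Q^2\le4n$, so $g_i\ge(Q^{-1})_{ii}\ge1/(4n)$.

For $j>i$, summing rows $j,\dots,T-1$ of the equation defining $g$ shows that $g_j\le g_{j-1}$. Summing all the rows shows that $\sum_{j\in S\cup i}g_j\le1$. Hence
$$\mathbb Eg_{i+16n}\le\mathbb E\frac1{1+\mathrm{Bin}(16n,1-\eta)}\le\frac1{8n}.$$
So $\mathbb Eg$ drops by at least $1/(8n)$ within $16n$ steps. This gives $\varsigma^2\|\mathbb Eg\|_{Q_\emptyset}^2\gtrsim\varsigma^2/(\lambda^2n^3)\gtrsim\lambda_-$. Summing over $i$ proves the lemma. ∎

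### A.2 Runs of Outliers

**Lemma A.2.** *If $n=\lfloor\log\lambda/\log(1/\eta)\rfloor$ exceeds a large absolute constant, then $\mathcal M\gtrsim\eta n(d+\log\lambda)$.*

*Proof.* Let $\bar x$ interpolate $x^*$ linearly between the multiples of $n$. In this proof, a block $J$ consists of the $n-1$ times strictly between two consecutive multiples. The vectors $(y_i^*-\bar x_i)_{i\in J}$ are independent of each other and of $\bar x$. We have $y_i^*-\bar x_i\sim\mathcal N(0,\varsigma_i^2I)$, where $\varsigma_i^2\ge2\lambda^2n/9$ in the middle third of a block. "Tail" will mean the $(1/\lambda)$-tail of this law.

For $i$ in the middle third of $J$, define
$$E_i=\{i\notin S,\ i-1\in S,\ i+1\in S\},\qquad E_i'=\{S\cap J=\{i\},\ y_i^*-\bar x_i\in\text{tail}\}.$$
Then $\Pr[E_i]\ge\eta/4$ and $\Pr[E_i']\ge\eta^n/\lambda\ge\lambda^{-2}$.

The adversary leaves the multiples of $n$ alone, and treats each block as follows.

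- If no $E_i'$ occurs in the block, it draws each corrupted $y_j-\bar x_j$ independently from its tail.
- If $E_i'$ occurs, it draws $(y_j-\bar x_j)_{j\in J\setminus i}$ afresh from the law that these variables have under the first rule, conditioned on $E_i$.

Consequently $y$ has the same law given $E_i$ as given $E_i'$.

Let $h=\hat x-x^S$, and write $\|\cdot\|_E$ for the $L^2$ norm conditional on $E$. On $E_i$, the form $\|h\|_{Q_S}^2$ contains the terms
$$|h_{i+1}-h_i|^2/\lambda^2+|h_{i+1}|^2\ge|h_i|^2/(2\lambda^2).$$
On $E_i'$, it contains $|h_i|^2$. No term is counted twice, so
$$\mathbb E\|h\|_{Q_S}^2\gtrsim\frac\eta{\lambda^2}\sum_i\big(\|h_i\|_{E_i}+\|h_i\|_{E_i'}\big)^2.$$
Since $\|\hat x_i-y_i\|_{E_i}=\|\hat x_i-y_i\|_{E_i'}$, the triangle inequality gives
$$\|h_i\|_{E_i}+\|h_i\|_{E_i'}\ge\|y_i-x_i^*\|_{E_i}-\|x_i^*-x_i^S\|_{E_i}-\|y_i-x_i^S\|_{E_i'}.$$

The tail draw is centered and independent of $x^*$, so the first term on the right is $\gtrsim\lambda\sqrt{n(d+\log\lambda)}$. The second is at most $\sqrt{d(1+\lambda^2)}$, because the oracle estimates $x_i^*$ at least as well as $y_{i+1}$ does. For $i\in S$, the vector $y_i-x_i^S$ is the oracle's posterior mean of $v_i^*$, so its second moment given $S$ is at most $d$. Conditioning on the tail costs a factor $\lambda$, so the third term is at most $\sqrt{\lambda d}$.

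For large $n$ the first term dominates. Summing over $i$ proves the lemma. ∎

### A.3 Coordinated Outliers

**Lemma A.3.** *Let $\lambda\le1$ and $\omega=\mathbf 1-a^*$. For large $T$, we have $\mathbb E\,\mathbf 1^\top Q_S^{-1}\mathbf 1\le KT$ and $\mathbb E\,\omega^\top Q_S^{-1}\omega\le K\eta T$.*

*Proof.* Let $\beta$ be $\mathbf 1$ or $\omega$. Then $\beta^\top Q_S^{-1}\beta$ is the posterior variance of one coordinate of $\sum_i\beta_ix_i^*$. The event $S=\emptyset$ contributes $o(1)$ to the expectation.

Otherwise, estimate each $x_i^*$ by the nearest clean measurement. This partitions time into intervals with independent centered errors. An interval of length $l$ and total weight $W\le l$ contributes variance at most $W^2(1+\lambda^2l)\le2Wl^2$. So $\beta^\top Q_S^{-1}\beta\le2\sum_i\beta_il_i^2$, where $l_i$ is the length of the interval containing $i$. That interval has only one clean time, so $\mathbb E[l_i^2\mid a_i^*]\le K$. ∎

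**Lemma A.4.** *If $\lambda\le1$, then $\mathcal M\gtrsim\eta^2$.*

*Proof.* We attack only the first coordinate, and work in that coordinate. Let $h_i=\eta i/T$. Let $\pi_i$ be the symmetric density proportional to the maximum of the densities of $\mathcal N(h_i,1)$ and $\mathcal N(-h_i,1)$. Its normalizing constant is at most $1+\eta\le1/(1-\eta)$. So for either sign, an adversary can arrange that $y=x^*\pm h+\zeta$, where the $\zeta_i\sim\pi_i$ are independent of each other and of $x^*$.

The relative entropy between the two laws of $y$ is at most $2\|h\|_{Q_\emptyset}^2\le2\eta^2/(\lambda^2T)=o(1)$. Hence, against one of the two adversaries, $\sum_i(y_i-\hat x_i)$ fails to have that adversary's sign with probability at least $1/2-o(1)$.

On the other hand, Lemma A.3 shows that $\frac1T\sum_i(y_i-x_i^S)\to\pm\eta/2$ in probability. Together with Markov's inequality, this shows that with probability at least $1/3$,
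$$|\mathbf 1^\top(\hat x-x^S)|\ge\eta T/3\qquad\text{and}\qquad\mathbf 1^\top Q_S^{-1}\mathbf 1\le KT.$$
On this event, Cauchy–Schwarz gives $\|\hat x-x^S\|_{Q_S}^2\gtrsim\eta^2T$. ∎

**Lemma A.5.** *If $\lambda d\le\eta$ and $\lambda d/\eta^2$ exceeds a large absolute constant, then $\mathcal M\gtrsim\eta^2\log(\lambda d/\eta^2)$.*

*Proof.* Let $n=\lceil1/\lambda\rceil$ and $c^2=\log(\lambda d/(400\eta^2))$. Note that $\eta n\ge d\ge1$. Cover time by blocks $J$ of length $n$, omitting between $1$ and $2n$ steps at each end. The adversary draws independent $u_J$ uniformly from $\{\pm d^{-1/2}\}^d$, and sets $y_i=y_i^*+cu_J$ at each corrupted $i\in J$.

We first show that $u_J$ stays hidden. Let $\mathcal F=\sigma(x^*,y)$ and $\bar u_J=\mathbb E[u_J\mid\mathcal F]$. Given $u_J$, the vectors $y_i-x_i^*$ for $i\in J$ are independent, and each has $\chi^2$ divergence $\eta^2(e^{c^2}-1)$ from $\mathcal N(0,I)$. So the mutual information between $u_J$ and $\mathcal F$ is at most $n\eta^2e^{c^2}$. The coordinates of $u_J$ are independent, and applying Pinsker's inequality to each gives
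$$\mathbb E|\bar u_J|^2\le2n\eta^2e^{c^2}/d\le1/100.$$

Next we construct a test vector. At position $j$ of block $J$, put $h_j=\sin^2(\pi j/n)$ and $\phi_j=h_j(u_J-\bar u_J)$. Set $\phi=0$ outside the blocks. The second differences of $\phi$ have norm at most $K/n^2$, so $|(Q\phi)_i|\le K$ for all $i$. By nonnegativity of $Q_S^{-1}$ and Lemma A.3,
$$\mathbb E\|Q\phi\|_{Q_S^{-1}}^2\le KT.\tag{7}$$
We may assume that $\hat x$ has finite risk. We have $\mathbb E[\phi\mid\mathcal F]=0$ and $(Qx^S)_i=y_i-\omega_i(y_i-x_i^S)$. Therefore
$$\mathbb E\langle Q\phi,\hat x-x^S\rangle=\sum_J\mathbb E\Big\langle u_J-\bar u_J,\ \sum_{j\in J}\omega_jh_j\big(cu_J+v_j^*+(x_j^*-x_j^S)\big)\Big\rangle.$$
We bound the three contributions, using $\mathbb E|u_J-\bar u_J|^2\le1$.

- The sum $W=\sum_{j\in J}\omega_jh_j$ has $\mathbb EW=\eta n/2$ and $\mathbb EW^2\le(\eta n)^2$. So the first contribution is $c\,\mathbb E[W(1-\langle\bar u_J,u_J\rangle)]\ge0.4\,c\eta n$ per block.
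- The second has absolute value at most $\sqrt{\eta nd}\le\eta n$ per block.
- By nonnegativity of $Q_S^{-1}$ and Lemma A.3,
$$\sum_J\mathbb E\Big|\sum_{j\in J}\omega_jh_j(x_j^*-x_j^S)\Big|^2\le d\,\mathbb E\,\omega^\top Q_S^{-1}\omega\le Kd\eta T.$$
So the third contribution has total absolute value at most $KT\sqrt{\eta d/n}\le K\eta T$.

For large $c$, it follows that $\mathbb E\langle Q\phi,\hat x-x^S\rangle\gtrsim c\eta T$. Cauchy–Schwarz and (7) give $\mathbb E\|\hat x-x^S\|_{Q_S}^2\gtrsim c^2\eta^2T$. ∎

### A.4 Proof of Theorem 1.2

Let $\lambda\ge1$. If $\log\lambda/\log(1/\eta)$ is below the absolute constant needed for Lemma A.2, then Lemma A.1 gives $\mathcal M\gtrsim\mathcal R$. Otherwise Lemma A.2 does.

Let $\lambda<1$. Lemma A.1 gives the first term of $\mathcal R$, and this term dominates the second up to a constant when $\lambda\ge\eta$.

For $\lambda<\eta$, put $d'=\min(d,\lfloor\eta/\lambda\rfloor)$. The adversary can attack only $d'$ coordinates, and the other coordinates then serve merely as independent randomness for the estimator. Lemmas A.4 and A.5 in dimension $d'$ give $\mathcal M\gtrsim\eta^2\log(2+\lambda d'/\eta^2)$. Replacing $d'$ by $d$ adds at most $\eta^2\log(d/d')\le2\eta\lambda d$, which Lemma A.1 covers. ∎

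## Appendix B. Deferred Proof of Lemma 3.3

(a) For a unit vector $c$, the Gaussian vector $Vc$ has a covariance with norm at most 1 and trace at most $d$. Take a $1/2$-net of the unit sphere of $W$ of size at most $5^{\dim W}$. By Lemma 3.2(a) and a union bound, with probability at least $1-e^{-u}$,
$$\|V|_W\|\le2\sqrt d+2\sqrt{2(u+\dim W\log5)}.$$
Squaring gives the claim.

(b) Let $V'$ be an independent copy of $V$. The matrices $V_\pm=(V\pm V')/\sqrt2$ are again independent copies of $V$, and
$$VV^\top-V'V'^\top=V_+V_-^\top+V_-V_+^\top.$$
By Jensen's inequality, $n^2\,\mathbb EN^2\le4\,\mathbb E\|VV'^\top\|^2$.

Condition on $V'$, and let $s_1\ge s_2\ge\cdots$ be its singular values, padded with zeros. Let $\Pi_0$ project onto its first $d$ right singular vectors. For $q\ge1$, let $\Pi_q$ project onto those with indices in $(2^{q-1}d,2^qd]$. The matrices $V\Pi_qV'^\top$ have orthogonal row spaces, and part (a) gives $\mathbb E\|V\Pi_q\|^2\le K2^qd$. Hence
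$$\mathbb E\big[\|VV'^\top\|^2\mid V'\big]\le Kds_1^2+K\sum_{q\ge1}2^qd\,s_{2^{q-1}d+1}^2\le Kds_1^2+K\sum_js_j^2.$$
Finally, $\mathbb Es_1^2\le K(d+n)$ by part (a), and $\mathbb E\sum_js_j^2\le nd$.

(c) Apply part (a) to the coordinate subspace of each set $U$, with $u$ replaced by $u+|U|\log(1/\eta)+\eta n$. We have $\sum_U\eta^{|U|}e^{-\eta n}\le1$ and $26(1+\log(1/\eta))\le64\log(1/\eta)$. A union bound therefore gives
$$\Pr\big[N'>26(\eta+(d+u)/n)\big]\le e^{-u}.$$
Integrating this tail bound proves the claim. ∎
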